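# Transfer Learning of Distance Metrics from Relevant Pairs Alone: Exchange Sampling and Quasi-Polynomial Bounds under a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain metric sampling, due to Qi, Aggarwal and Huang, compares two images through the texts that are relevant to them. In this paper, we ask whether the normalized form of this distance can be learned efficiently from relevant pairs alone, when both domains have arbitrary unknown distributions. We consider transfer functions $f(x^TSy)$ on unit balls, where $S$ has trace norm at most $R$ and a random pair is relevant with probability at least $\alpha$.

We show that it suffices to predict whether the texts of two pairs have been exchanged. This gives mean error $\delta$ in time $R^{O(\log R)}$, times a polynomial in $1/(\alpha\delta)$ and the dimensions, in two cases: $f$ is a step function with a bounded number of jumps and unit margin, or $f$ is the noisy logistic function and the scores are integers. Statistical query algorithms have complexity $R^{\Omega(\log R)}$ already for two jumps and $\delta=1/R$. In contrast, if learning with errors is subexponentially hard, then learning from exact image distances takes time $2^{R^{\Omega(1)}}$ already for one jump and $\alpha=1/R$.

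## 1 Introduction

Transfer learning across heterogeneous domains rests on the hope that a hard task becomes easier when a second representation of the data is available. Distance design is a good example. An expert can build a text similarity for almost any criterion by selecting suitable words, but there is no such recipe for images. Qi, Aggarwal and Huang [20] proposed to bridge this **semantic gap** with a bilinear transfer function, which links an image to its relevant texts. Two images are then compared through these texts. They showed that, once the transfer function is given, the resulting similarity is a kernel that can be approximated with landmark texts.

In this paper, we study two questions which their work examined only by experiment. Can the transferred distance be learned from its intended input, a collection of images with accompanying text? And does the text give an advantage that direct supervision of the image distance would not give?

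The first question is difficult because only relevant pairs are observed. Shuffling these pairs does not recover the population from which they were selected. Images and texts with many partners are overrepresented, by unknown factors that depend on the transfer function itself.

Let $R$ bound the trace norm of the bilinear form, and let a random pair be relevant with probability at least $\alpha$. We obtain four results for the normalized transferred distance.

- **Reduction (Theorems 1 and 2).** For an arbitrary transfer function, learning the distance to mean error $\delta$ reduces to predicting whether the texts of two pairs have been exchanged. The overhead is polynomial in $1/(\alpha\delta)$. The unknown factors cancel in this prediction task, and no positivity or connectivity of the transfer function is needed.
- **Algorithm (Theorem 3).** The distance can be learned in time $R^{O(\log R)}$, up to polynomial factors, for step links with a margin and a bounded number of jumps. The same holds for the noisy logistic link of [20] with integer scores. For the exponential link the time is polynomial.
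- **Lower bound for pairs (Theorem 4).** For step links with two jumps and $\delta=1/R$, statistical query algorithms have complexity $R^{\Omega(\log R)}$.
- **Lower bound without pairs (Theorem 5).** For step links with one jump and $\alpha=1/R$, learning from exact image distances takes time $2^{R^{\Omega(1)}}$, assuming subexponential hardness of learning with errors.

Under this assumption, one relevant text per image is computationally far more useful in the worst case than the exact distances that we are trying to learn. Our time bound does not cover the logistic link with arbitrary real scores.

Section 2 defines the problem and introduces exchange sampling. Section 3 gives the learning algorithm, and Section 4 discusses earlier work. The lower bounds are in Section 5, and Section 6 concludes.

## 2 Problem Definition and Target Metric

Target instances $x$ (images) and source instances $y$ (texts) lie in Euclidean unit balls. Candidates are drawn independently from unknown distributions $\mu$ and $\nu$. As in [20], a pair is declared relevant with probability $T(x,y)\in[0,1]$. Any labeling noise is included in the transfer function $T$. The learner sees only independent draws from

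$$P(dx,dy)=\frac{T(x,y)\,\mu(dx)\,\nu(dy)}{Z},\qquad Z=\iint T\,d\mu\,d\nu\ge\alpha. \tag{2.1}$$

Let $P_X,P_Y$ be the marginals of $P$, and let $P_x$ be the conditional law of $y$ given $x$. Put $a(x)=\int T(x,y)\,\nu(dy)$ and $b(y)=\int T(x,y)\,\mu(dx)$.

The source metric is described by a kernel $k(y,\tilde y)=\langle\phi(y),\phi(\tilde y)\rangle$ with $\|\phi\|\le1$. We define the target distance and the error of an estimate by

$$\Phi(x)=\int\phi\,dP_x,\qquad d(x,\tilde x)=\|\Phi(x)-\Phi(\tilde x)\|,\qquad \operatorname{err}(\hat d)=\mathbb E_{P_X\otimes P_X}|\hat d-d|. \tag{2.2}$$

The similarity of [20] is $a(x)a(\tilde x)\langle\Phi(x),\Phi(\tilde x)\rangle$. Thus (2.2) corresponds to their sampling process conditioned on both texts being relevant. We normalize because pairs do not determine $a$. For example, a transfer function that depends only on $x$ can be absorbed into $\mu$.

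The density of $P$ with respect to $P_X\otimes P_Y$ is $r=ZT/(ab)$. Both $\mathbb E_P[1/a]$ and $\mathbb E_P[1/b]$ are at most $1/Z$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E_P\sqrt r\le\sqrt C \tag{2.3}$$

with $C=1/\alpha$. The rest of this section uses only (2.3).

To remove $a$ and $b$, consider a *swap experiment*. Draw two pairs from $P$ and a fair bit $z$, and exchange the texts if $z=1$. Call the result $\xi=(x,y,x',y')$. Then

$$g(\xi):=\Pr[z=1\mid\xi]=\frac{r(x,y')\,r(x',y)}{r(x,y)\,r(x',y')+r(x,y')\,r(x',y)}, \tag{2.4}$$

with $0/0=1/2$. The factors $a$ and $b$ cancel, so $r$ may be replaced by $T$ in (2.4).

We call a predictor $\hat g$ with values in $[0,1]$ *balanced* if

$$\hat g(x,y,x',y')+\hat g(x',y,x,y')=1$$

everywhere. Its error is $\eta=\mathbb E_{P\otimes P}|\hat g-g|$.

Given an integer $h\ge2$, the following *exchange sampling* process generates a text for a new image $x$.

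1. Draw an initial text $y$ from $P_Y$.
2. Repeat $h^8$ times: draw $(x',y')$ from $P$, and replace $y$ by $y'$ with probability $\hat g(x,y,x',y')$.
3. If step 2 made no replacement, redraw $y$ from $P_Y$.

Steps 2 and 3 form one *round*. Let $\tilde P_x$ be the law of $y$ after $h$ rounds, and let TV denote total variation distance.

**THEOREM 1.** *If $P$ satisfies (2.3) and $\hat g$ is balanced with error $\eta$, then*

$$\mathbb E_{x\sim P_X}\operatorname{TV}(\tilde P_x,P_x)\le 92\,(C/h)^{1/4}+8h^9\eta. \tag{2.5}$$

The proof is given in the appendix.

**REMARK 1.** *The function $g$ and the marginals do not determine $P$. On $\mathbb Z_3\times\mathbb Z_3$, the laws $P(i,i+1)=\beta/3$ and $P(i,i-1)=(1-\beta)/3$ have the same marginals and the same $g$ for all $0<\beta<1$. The missing information comes from the pairs drawn in step 2. Also, the process may start at an irrelevant text, where $\eta$ says little about $\hat g$. We show that balance is enough to move the process away from such texts.*

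To obtain an empirical metric, store $n$ independent landmark pairs $(x_j,y_j)\sim P$, and make every draw uniformly from this list. Let $v_j(x)$ be the probability that the process ends at landmark $j$. With $K=[k(y_i,y_j)]$, set

$$\hat d(x,\tilde x)^2=(v(x)-v(\tilde x))^TK\,(v(x)-v(\tilde x)). \tag{2.6}$$

This is the landmark form of [20] with new weights. The weights do not depend on $k$, so one training run serves any choice of source kernel.

**THEOREM 2.** *Under the conditions of Theorem 1, with landmarks independent of $\hat g$,*

$$\mathbb E\operatorname{err}(\hat d)\le 368\,(C/h)^{1/4}+32h^9\eta+12h^9/\sqrt n. \tag{2.7}$$

*Proof.* Fix $x$, and let $\hat\Phi=\sum_jv_j(x)\phi(y_j)$ and $\tilde\Phi=\int\phi\,d\tilde P_x$. Run the process twice, independently given the landmarks, with outputs $Y$ and $Y'$. Then

$$\mathbb E\|\hat\Phi-\tilde\Phi\|^2=\mathbb E\langle\phi(Y)-\tilde\Phi,\ \phi(Y')-\tilde\Phi\rangle.$$

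Each run needs at most $2h^9$ landmark indices, which we draw in advance. Except with probability $8h^{18}/n$, all the indices are distinct. Conditional on this event, $Y$ and $Y'$ are independent with law $\tilde P_x$, so the inner product has mean zero. It is always at most $4$. Hence $\mathbb E\|\hat\Phi-\tilde\Phi\|\le6h^9/\sqrt n$.

Moreover, $\|\tilde\Phi-\Phi\|\le2\operatorname{TV}(\tilde P_x,P_x)$ and $\operatorname{err}(\hat d)\le2\,\mathbb E_x\|\hat\Phi(x)-\Phi(x)\|$. Theorem 1 now gives (2.7). ∎

## 3 Transfer Learning of Distance Functions

We now let $T(x,y)=f(x^TSy)$, where the trace norm of $S$ is at most $R$ and $R\ge2$. We call $x^TSy$ the *score* and consider three kinds of link $f$. The conditions on scores must hold $\mu\otimes\nu$-almost surely.

- **Step link.** The function $f$ is piecewise constant with at most $\ell$ jumps, and the score is at distance at least $1$ from every jump. One jump with values $\varepsilon$ and $1-\varepsilon$ describes large-margin relevance with random flips.
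- **Logistic link.** Here $f(u)=\varepsilon+(1-2\varepsilon)/(1+e^{-u})$ with $\varepsilon\in[0,1]$, as in [20], and the score is an integer. Count features with integer weights give integer scores.
- **Exponential link.** Here $f(u)=e^{u-u_0}$, and the score is any real number at most $u_0$.

The learner knows the kind of link and the bounds $R,\ell,\alpha$. It does not know $S$, $\mu$, $\nu$ or the parameters of $f$. Time is measured in arithmetic operations.

**THEOREM 3.** *Assume (2.1) with a step link with unit margin and constant $\ell$, or with a logistic link and integer scores. For $0<\delta\le1/2$, there is an algorithm that uses*

$$B=R^{O(\log R)}(\alpha\delta)^{-O(1)}$$

*relevant pairs and no other data, and outputs weights $v(\cdot)$ on $(\alpha\delta)^{-O(1)}$ landmarks. For every source kernel with $k(y,y)\le1$, the metric (2.6) satisfies $\mathbb E\operatorname{err}(\hat d)\le\delta$. Training and evaluation take time polynomial in $B$ and the feature dimensions. For the exponential link, the same holds with $B=(R/(\alpha\delta))^{O(1)}$.*

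By Theorem 2, it remains to learn $g$. This is a noisy regression problem whose target depends nonlinearly on four scores.

### 3.1 Designing the Swap Predictor

Define

$$\psi(\xi)=\tfrac1{\sqrt5}\,(1,\ x\otimes y,\ x'\otimes y',\ x\otimes y',\ x'\otimes y),\qquad \Psi=\psi^{\otimes D}. \tag{3.8}$$

Both vectors have norm at most $1$. We say that $g$ has *witnesses of degree $D$ and norm $\Lambda$* if, for every $\theta\in[0,1]$, some vector $G_\theta$ with $\|G_\theta\|\le\Lambda$ satisfies

$$(g(\xi)-\theta)\,\langle G_\theta,\Psi(\xi)\rangle\ge(g(\xi)-\theta)^2 \tag{3.9}$$

almost surely in the swap experiment. A witness indicates on which side of $\theta$ the value $g$ lies. It need not approximate $g$. Algorithm 1 exploits witnesses through defensive forecasting [25] and forecast hedging [7].

---

**Algorithm 1** Learning the swap predictor.

**input** Integers $N$ and $D$.

1. Set $\theta_j=j/N$ and $w_j=0$ for $j=0,\dots,N$.
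2. For $i=1,\dots,N^2$:
   - For any $\xi$, put $A_j=\langle w_j,\Psi(\xi)\rangle$ and define a probability vector $p^i(\xi)$ as follows. If $A_0\le0$, put all mass on $0$. Otherwise, if $A_N\ge0$, put all mass on $N$. Otherwise, take the first $j$ with $A_j>0\ge A_{j+1}$, and divide the mass between $j$ and $j+1$ so that $p^i_jA_j+p^i_{j+1}A_{j+1}=0$.
   - Draw $(\xi_i,z_i)$ from the swap experiment, and add $p^i_j(\xi_i)(z_i-\theta_j)\Psi(\xi_i)$ to each $w_j$.
3. Let $\bar g(\xi)=N^{-2}\sum_{i,j}p^i_j(\xi)\theta_j$.

**output** $\hat g(x,y,x',y')=\frac12\left[\bar g(x,y,x',y')+1-\bar g(x',y,x,y')\right]$.

---

**LEMMA 1.** *If $g$ has witnesses of degree $D$ and norm $\Lambda$, then Algorithm 1 outputs a balanced predictor with $\mathbb E\eta\le2\sqrt\Lambda\,N^{-1/4}$.*

*Proof.* Let $V=\sum_j\|w_j\|^2$. An update increases $V$ by at most $1+2\sum_jp^i_jA_j(z_i-\theta_j)$. The sum is nonpositive in the first two cases of the rule. In the third case it equals $p^i_jA_j/N\le\sqrt V/N$. Since $1+2\sqrt6<6$, induction gives $V\le6i$ after $i\le N^2$ updates. At the end,

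$$\sum_j\langle w_j,G_{\theta_j}\rangle\le\Lambda\sqrt{6N^2(N+1)}\le4\Lambda N^{3/2}.$$

Expand the left side over the updates and take expectations. The conditional mean of $z_i$ is $g(\xi_i)$, so (3.9) gives

$$\mathbb E\,\frac1{N^2}\sum_{i,j}p^i_j(\xi_i)\,(g(\xi_i)-\theta_j)^2\le\frac{4\Lambda}{\sqrt N}.$$

The rule $p^i$ is independent of $\xi_i$. By Jensen's inequality, $\mathbb E|\bar g(\xi)-g(\xi)|\le2\sqrt\Lambda N^{-1/4}$ for a fresh $\xi$ from the swap experiment.

The law of $\xi$ is the equal mixture of $P\otimes P$ and its image under exchanging $x$ and $x'$. Since $g$ is balanced, the triangle inequality shows that this expectation also bounds $\mathbb E\eta$. The output is balanced by construction. ∎

### 3.2 Constructing the Witnesses

Witnesses may take very large values, so their signs must be exactly right. For the logistic link we need the following fact.

**LEMMA 2.** *For each $m$ there is $M_m$ with the following property. For any real $c_1,\dots,c_m$, the sign of $\sum_ic_ie^{\lambda_i}$ on $\lambda\in\mathbb Z^m$ is determined by the signs of at most $M_m$ expressions $\lambda_i-\lambda_j-t$ with $t\in\mathbb Z+\frac12$.*

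*Proof.* We use induction, the case $m=1$ being trivial. We may assume that all $c_i\ne0$. Call two terms *close* if the ratio of their absolute values lies in $[1/m,m]$. This confines $\lambda_i-\lambda_j$ to at most $2\ln m+1$ consecutive integers. Thus at most $2\ln m+2$ comparisons per pair reveal the difference when the terms are close, and reveal the larger term when they are not.

If no pair is close, the largest term outweighs all the others together and determines the sign. If a pair is close, its terms merge into a single term with exponent $\lambda_j$. This produces one of at most $m^2(2\ln m+1)$ fixed sums of $m-1$ terms. Add the comparisons that the induction hypothesis supplies for each of these sums. ∎

**LEMMA 3.** *For the step and logistic links of Theorem 3, $g$ has witnesses of degree $O(\log R)$ and norm $R^{O(\log R)}$. For the exponential link, it has witnesses of degree $1$ and norm $10R$.*

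*Proof.* Let $u_1,\dots,u_4\in[-R,R]$ be the four scores, in the order of (3.8). We use that the Frobenius norm of $S$ is at most $R$.

For the exponential link, $g$ is the logistic function of $u_3+u_4-u_1-u_2$. That function is increasing and 1-Lipschitz. Hence $u_3+u_4-u_1-u_2-\ln\frac\theta{1-\theta}$ is a witness of the required norm when $|\ln\frac\theta{1-\theta}|\le4R$. For the remaining $\theta$, a constant $\pm1$ is a witness.

For the other links, fix $\theta$. We claim that the sign of $g-\theta$ is almost surely determined by the signs of $M=O(1)$ linear forms $l_i$ in $\psi$. Each form has coefficient norm at most $W=20R$ and satisfies $|l_i|\ge1$.

For a step link, take the differences between the four scores and the jumps in $[-R,R]$. For the logistic link, $g-\theta$ has the sign of

$$\left[(1-\theta)f(u_3)f(u_4)-\theta f(u_1)f(u_2)\right]\prod_{i=1}^4(1+e^{u_i}).$$

Since $f(u)(1+e^u)=\varepsilon+(1-\varepsilon)e^u$, this is a linear combination of 16 exponentials whose exponents are the subset sums of the scores. Apply Lemma 2. Discard the comparisons with $|t|>4R$, whose signs are constant, and double the others. This proves the claim. Padding with the constant form $1$ makes $M$ independent of $\theta$.

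We now use the construction of Beigel, Reingold and Spielman [2]. Put $s=\lceil\log_9(3M)\rceil$ and

$$H(u)=\prod_{j=0}^{\lfloor\log_2W\rfloor}(u+2^j)^{2s}.$$

For $1\le u\le W$, every ratio $|u-2^j|/(u+2^j)$ is at most $1$, and the ratio with $j=\lfloor\log_2u\rfloor$ is at most $1/3$. Hence $H(u)\ge1$ and $0\le H(-u)\le H(u)/(3M)$.

For $\sigma\in\{\pm1\}^M$, let $\chi(\sigma)$ be the sign of $g-\theta$ when the forms have signs $\sigma$. Use $\chi(\sigma)=1$ if that sign is zero or the pattern does not occur. Set

$$G=2\sum_\sigma\chi(\sigma)\prod_{i=1}^MH(\sigma_il_i).$$

The product belonging to the true pattern is at least $1$. The other products sum to at most $(1+\frac1{3M})^M-1<\frac12$ times this product. Therefore $(g-\theta)G\ge|g-\theta|$, which implies (3.9).

Each product has $D=2sM(1+\lfloor\log_2W\rfloor)$ linear factors of norm at most $4W$. So $G=\langle G_\theta,\Psi\rangle$ with $\|G_\theta\|\le2^{M+1}(4W)^D$. ∎

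### 3.3 Implementation Details

*Proof of Theorem 3.* Run Algorithm 1 with the degree from Lemma 3, and then draw $n$ fresh landmarks. By Theorem 2 and Lemma 1,

$$\mathbb E\operatorname{err}(\hat d)\le368(\alpha h)^{-1/4}+64h^9\sqrt\Lambda\,N^{-1/4}+12h^9n^{-1/2}. \tag{3.10}$$

Each term is at most $\delta/3$ for suitable $h=O(1/(\alpha\delta^4))$, $N=O(\Lambda^2h^{36}/\delta^4)$ and $n=O(h^{18}/\delta^2)$. The number of pairs used is $2N^2+n$.

The tensors are never formed. Each $w_j$ is a combination of training vectors, and $\langle\Psi(\xi),\Psi(\xi')\rangle=\langle\psi(\xi),\psi(\xi')\rangle^D$. To compute $v(x)$, evaluate $\hat g(x,y_i,x_j,y_j)$ for all $i,j\le n$ and propagate the law of the process. It has $2n$ states, each recording the current landmark and whether the current round has made a replacement. ∎

## 4 Related Work

The transferred similarity, the trace norm model and the landmark formula come from [20], which gives no guarantee for its learning procedure. Computational advantages of multimodal data were shown by Lu [16] in the worst case and by Karchmer [10] on average, for tasks designed for that purpose. In our separation, the positive result covers a whole class of transfer functions under all distributions that meet the margin and relevance conditions. The hard instances are still cryptographic, and follow the decryption argument of Klivans and Sherstov [13].

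Equation (2.1) is a model of unknown truncation. Lee, Mehrotra and Zampetakis [14] treat such models when the base distribution belongs to a suitable exponential family. Our base distribution is an arbitrary product of two factors. Cohen, Mansour, Moran and Shao [4] study the sample complexity of learning from one relevant label per input.

If samples from both $\mu$ and $\nu$ were available, one could contrast $P$ with $\mu\otimes\nu$. For a monotone link this is a single index problem, for which efficient methods exist [9]. Those methods do not apply to the four-score function (2.4). The general kernel approach to sigmoids [22] has a cost exponential in the norm bound.

Klivans and Servedio [12] learn intersections of margin halfspaces from noiseless labels in quasi-polynomial time. We combine their type of polynomial with calibrated forecasting in order to learn probabilities. Diakonikolas, Ma, Ren and Tzamos [6] prove a quasi-polynomial lower bound for two margin halfspaces against correlational queries. Theorem 4 concerns a different problem and allows general statistical queries. It uses moment matching in the style of [5] and the designs of [18]. Statistical query hardness for retrieval encoders is studied in [26].

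Finally, cancelling nuisance factors by a swap is the pairwise pseudolikelihood idea [15]. Our replacement step is Barker's rule [1] applied to an exchange move, as in [17] and [3]. Sampling with learned discriminators or comparisons appears in [24] and [8]. The new feature of Theorem 1 is convergence with no relevant starting text and no positivity assumption, using a predictor that is accurate only on average over the swap experiment.

## 5 Lower Bounds

In this section, we compare Theorem 3 with what other algorithms can achieve, first from the same pairs and then from direct supervision. We use two published results.

- **Sherstov [23].** If a polynomial on $\{\pm1\}^{2m}$, with $m$ odd, is positive when both halves have positive sum and negative otherwise, then its degree is $\Omega(\log m)$.
- **Hypercontractivity [19, Theorem 9.22].** A polynomial $F$ of degree at most $D$ in uniform signs satisfies $\|F\|_2\le e^D\|F\|_1$.

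### 5.1 Hard Data Sets

Let $p$ be a large odd prime, and let $A$ be the least even integer with $A\ge\sqrt{2p\ln p}$. Let $D=\lfloor c_0\ln p\rfloor$, where the constant $c_0\le1/4$ is small enough that Sherstov's bound excludes degree $D$ for $m=A-1$.

Let $t=(t_1,t_2)$ consist of two independent sums of $p$ uniform signs. There will be two texts, with scores $u_1=t_1+A$ and $u_2=t_2-A$. The link is

$$f(u)=\tfrac18\ \ (u<0),\qquad f(u)=\tfrac14\ \ (0<u<2A),\qquad f(u)=1\ \ (u>2A).$$

The scores are odd and the jumps are even, so the margin condition holds. Put $\pi(t)=f(u_1)/(f(u_1)+f(u_2))$, and define the disjoint sets

$$\mathcal B=\{|t_1|<A,\ |t_2|<A\},\qquad \mathcal W=\{|t_1-A|<A,\ |t_2-3A|<A\}.$$

On $\mathcal B$ we have $\pi=2/3$. On $\mathcal W$ we have $\pi=4/5$ if $t_1>A$ and $t_2<3A$, and $\pi\le1/2$ otherwise. Let $\kappa$ be the least probability of a point of $\mathcal W$. Stirling's formula gives $\kappa\ge p^{-O(1)}$.

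**LEMMA 4.** *There is a function $\rho(t)\in[0,2]$, vanishing outside $\mathcal B\cup\mathcal W$, with $\mathbb E[\rho1_{\mathcal W}]=\kappa$, such that every polynomial $F(t)$ of degree at most $D$ satisfies*

$$\mathbb E[\rho F]=\mathbb E F,\qquad \mathbb E[\rho\pi F]=\tfrac23\,\mathbb EF. \tag{5.11}$$

*Proof.* On $\mathcal W$, the pair $(t_1-A,\,3A-t_2)$ ranges over all pairs of sums of $A-1$ signs. By Sherstov's theorem, no such $F$ makes $(\pi-\frac23)F$ positive throughout $\mathcal W$. Gordan's theorem of the alternative gives a probability vector $\omega$ on $\mathcal W$ with

$$\sum_t\omega(t)\left(\pi(t)-\tfrac23\right)F(t)=0\quad\text{for all such }F.$$

Set $\rho(t)=\kappa\omega(t)/\Pr[t]\in[0,1]$ on $\mathcal W$, and $\rho=0$ outside $\mathcal B\cup\mathcal W$.

Hoeffding's inequality gives $\Pr[\mathcal B^c]\le4/p$. Hence

$$\mathbb E[|F|1_{\mathcal B^c}]\le2p^{-1/2}e^D\|F\|_1\le\tfrac12\|F\|_1,$$

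and so $|\mathbb E[(1-\rho)F1_{\mathcal B^c}]|\le\mathbb E[|F|1_{\mathcal B}]$. By the Hahn–Banach theorem, there is a function $\rho_0$ on $\mathcal B$ with $|\rho_0|\le1$ and

$$\mathbb E[\rho_0F1_{\mathcal B}]=\mathbb E[(1-\rho)F1_{\mathcal B^c}]\quad\text{for all such }F.$$

Setting $\rho=1+\rho_0$ on $\mathcal B$ gives the first identity. The second follows from the choice of $\omega$, because $\pi=2/3$ on $\mathcal B$. ∎

We now hide $t$ in an image $x=(1,\sigma)/\sqrt{2p^2+1}$, where $\sigma$ is a sign vector indexed by $\{1,2\}\times\mathbb F_p\times\mathbb F_p$. For each polynomial $I$ over $\mathbb F_p$ of degree at most $D/2$, put

$$t_i=\sum_{j\in\mathbb F_p}\sigma_{i,j,I(j)},\qquad i=1,2.$$

There are at least $p^{D/2}$ choices of $I$, and any two use at most $D$ common coordinates.

Let $\nu$ be uniform on two basis vectors $e_1,e_2$. Let $\mu$ have density proportional to $\rho(t)/(f(u_1)+f(u_2))$ with respect to uniform $\sigma$. Under the resulting law $P_I$, the image has density $\rho(t)$, and its text is $e_1$ with probability $\pi(t)$. The trace norm of the score matrix is at most $2\sqrt{(2p^2+1)(A^2+p)}\le p^2$, and $Z\ge1/8$.

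Choose $\phi(e_1)=1$ and $\phi(e_2)=0$, so that $\Phi=\pi$. An image in $\mathcal B$ and an image in $\mathcal W$ are at distance at least $2/15$. The mean distance under $P_I$ is therefore at least $2\kappa(1-\kappa)\cdot\frac2{15}\ge\kappa/8$.

We also use the instance $P_0$ with uniform $\sigma$ and constant scores $A$ and $-A$. Its text is $e_1$ with probability $2/3$, independently of the image, and all its distances are zero.

### 5.2 Learning from Relevant Pairs

A *statistical query* [11] of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function to within $\tau$. We allow the function to depend on two independent pairs, so that the swap experiment can be queried.

**THEOREM 4.** *There is $c>0$ such that the following holds for all large $R$. Any algorithm that accesses $P$ only through at most $R^{c\log R}$ statistical queries of tolerance $R^{-c\log R}$ has expected error greater than $1/R$ on some instance. The instance has trace norm at most $R$, an increasing step link with two jumps and unit margin, two texts, and $\alpha=1/8$.*

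*Proof.* By Lemma 4, the density $dP_I/dP_0$ is at most $6$. Fix a text, and consider a character on at most $D$ of the coordinates used by $I$. Its conditional expectation given $t$ is a polynomial in $t$ of degree at most $D$. By (5.11), the Fourier expansion of $dP_I/dP_0-1$ therefore contains only sets of more than $D$ of these coordinates. These functions are thus orthogonal for distinct $I$.

It follows that the functions $dP_I^{\otimes2}/dP_0^{\otimes2}-1$ are also orthogonal, with squared norms at most $36$. By Bessel's inequality, the mean of a given query differs from its mean under $P_0$ by more than $\tau$ for at most $36/\tau^2$ choices of $I$.

Choose $p=R^{\Theta(1)}$ with $p^2\le R$ and $\kappa/48>1/R$. Let $Q$ be the number of queries. For small $c$ and large $R$, we have $36(Q+1)/\tau^2\le p^{D/2}/2$ and $\tau\le\kappa/16$.

Let the oracle return the mean under $P_0$ whenever this is a valid answer. Fix the algorithm's random bits. Let $\hat d$ be its output on $P_0$, clipped to $[0,1]$, and let $E_0$ be its error there. Since all distances under $P_0$ vanish, $E_0$ is the mean of $\hat d$.

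Treat $\hat d$ as one more query. For at least half of the $I$, the algorithm receives the same answers, and the mean of $\hat d$ under $P_I$ is at most $E_0+\tau$. On these instances its error is at least $\kappa/16-E_0$. If $\bar E$ is the average error over $I$, then $2\bar E+E_0\ge\kappa/16$. Averaging over the random bits gives an instance with expected error at least $\kappa/48$. ∎

**REMARK 2.** *The exponents in Theorems 3 and 4 have the same order. Our algorithm reads individual pairs, however, so Theorem 4 is evidence for its optimality and not a lower bound for unrestricted algorithms.*

### 5.3 Learning from Exact Distances

We use the subexponential form of the learning with errors (LWE) assumption [21]. It asserts that there are a constant $c_1>0$, a modulus $8\le q\le m^{O(1)}$ and an error law supported on $|e|<q/8$ with the following property. For a uniform secret $s\in\mathbb Z_q^m$ and uniform vectors $w\in\mathbb Z_q^m$, no algorithm running in time $2^{m^{c_1}}$ distinguishes samples $(w,\langle w,s\rangle+e\bmod q)$ from uniform samples with constant advantage.

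**THEOREM 5.** *Assume subexponential LWE. Suppose a learner is given $\nu$, $k$, independent images from $P_X$, and the exact distances between these images, but not their texts. For some $c>0$, no such learner with training and evaluation time $2^{R^c}$ achieves expected error $1/4$ on all instances with trace norm and dimensions at most $R$, a step link with one jump and unit margin, and $\alpha=1/R$.*

*Proof.* Given an LWE sample, draw a fair bit $z$ and add $z\lfloor q/2\rfloor$ to the last entry modulo $q$. Write the result as $(w,w')$, with all residues in $\{0,\dots,q-1\}$. The image is

$$x=(1,w,w')^{\otimes2}/((m+2)q^2).$$

The integer $t=w'-\langle w,s\rangle$ satisfies $|t|\le J:=mq^2$. Let $\chi(j)=1$ if $j$ is farther than $q/4$ from $q\mathbb Z$, and $\chi(j)=0$ otherwise. Then $\chi(t)=z$.

Let $\nu$ be uniform on the texts $y_j=(1,j,j^2)/(2J^2)$ for $|j|\le J$, and put $\phi(y_j)=\chi(j)$. The score $1-2(t-j)^2$ is bilinear in $x$ and $y_j$, with trace norm $m^{O(1)}$. It equals $1$ if $j=t$ and is at most $-1$ otherwise.

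With $f(u)=1_{u>0}$, every image has exactly one relevant text. Thus $Z=1/(2J+1)$, $P_X=\mu$, and $d(x,\tilde x)=|z-\tilde z|$. The instance meets the stated conditions for some $R=m^{O(1)}$.

A distinguisher knows its own bits $z$, so it can supply exact distances without knowing $s$. It runs the learner within the time bound and clips the output to $[0,1]$. It then forms two fresh images and accepts with probability $\big|\hat d(x,\tilde x)-|z-\tilde z|\big|$.

On LWE samples it accepts with probability at most $1/4$. On uniform samples the fresh bits are independent of the images and of $\hat d$, so it accepts with probability $1/2$. For small $c$, this contradicts the assumption. ∎

For this same class, Theorem 3 achieves error $1/4$ from relevant pairs in time $R^{O(\log R)}$.

## 6 Conclusion

In this paper, we reduced the learning of a normalized transferred metric to the detection of exchanged texts. For step links with a margin and for logistic links with integer scores, this gives a quasi-polynomial algorithm when relevance is not too rare. A statistical query lower bound of the same order holds for three relevance levels and inverse polynomial accuracy. Under subexponential LWE, exact image distances cannot replace the texts.

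The exponents in our algorithm are large, and we make no claim about its practical performance. We do not know whether the logistic link with arbitrary real scores can be learned in quasi-polynomial time, or whether two relevance levels can be learned in polynomial time.

## Appendix

**Proof of Theorem 1.** Put $L=h^8$ and $\zeta=2(C/h)^{1/4}$. We may assume $\zeta\le1$, since otherwise (2.5) is trivial. Jensen's inequality gives $C\ge1$, so $h\ge16C\ge16$.

Let $c=h\zeta^2=16C/\zeta^2$. Call $x$ *regular* if $P_x\{y:r(x,y)>c\}\le1/4$. By (2.3) and two applications of Markov's inequality, the irregular images have probability at most $4\sqrt{C/c}=\zeta$.

A single replacement step moves from $y$ to $y'$ with density

$$J_x(y,y')=\int\hat g(x,y,x',y')\,r(x',y')\,P_X(dx')$$

with respect to $P_Y$. For $\theta\in(0,1]$, call $y$ a *$\theta$-trap* for $x$ if

$$P_x\{y':J_x(y,y')<\theta\}>1/4.$$

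The proof has three lemmas. The first does not use the accuracy of $\hat g$.

**LEMMA 5.** *The set of $(x,y)$ for which $y$ is a $\theta$-trap has measure at most $8\theta$ under $P_X\otimes P_Y$, and at most $(8C\theta)^{1/3}$ under $P$. If $x$ is regular and neither $y$ nor $\tilde y$ is a $\theta$-trap, then*

$$\int\min\{J_x(y,y'),J_x(\tilde y,y')\}\,P_Y(dy')\ge\frac{\theta}{4c}. \tag{A.1}$$

*Proof.* Fix $y$ and $y'$, and draw $x,x'$ independently from the conditional law of an image given the text $y'$. Then $J_x(y,y')=\mathbb E_{x'}\hat g(x,y,x',y')$. Let $\mathcal E=\{x:J_x(y,y')<\theta\}$ have probability $\beta$. Since $x,x'$ are exchangeable and $\hat g$ is balanced,

$$\frac{\beta^2}2=\mathbb E\left[\hat g(x,y,x',y')1_{\mathcal E}(x)1_{\mathcal E}(x')\right]\le\mathbb E\left[J_x(y,y')1_{\mathcal E}(x)\right]\le\beta\theta.$$

Thus $\beta\le2\theta$. Averaging over $y'\sim P_Y$ gives, for every $y$,

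$$P\{(x,y'):J_x(y,y')<\theta\}\le2\theta.$$

Markov's inequality gives the first bound. The second follows from Hölder's inequality, since $\int r^{3/2}\,d(P_X\otimes P_Y)\le\sqrt C$.

For (A.1), consider the texts $y'$ at which both densities are at least $\theta$ and $r(x,y')\le c$. They have $P_x$-measure at least $1/4$, and hence $P_Y$-measure at least $1/(4c)$. ∎

Let $U_x$ be the Markov kernel of one round, and put $e(x)=\operatorname{TV}(P_xU_x,P_x)$.

**LEMMA 6.** $\mathbb E[e(x)1_{x\text{ regular}}]\le L\eta+2/h$.

*Proof.* First suppose that $\hat g=g$. Write $w=r(x,y)r(x',y')$ and $w'=r(x,y')r(x',y)$. Then

$$r(x,y)J_x(y,y')=\int\frac{ww'}{w+w'}\,P_X(dx'),$$

where the integrand is zero if $w+w'=0$. This is symmetric in $y,y'$, so an exact replacement step preserves $P_x$.

Now start the exact and learned processes at the same $y\sim P_x$, and use the same proposals and uniform random numbers. For $x\sim P_X$, the quadruple examined by the exact process has law $P\otimes P$ at every step. The two processes therefore disagree within $L$ steps with probability at most $L\eta$.

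It remains to bound the probability of a redraw in step 3. Apply Lemma 5 with $\theta=h^{-4}$. The initial text is a trap with probability at most $(8C/h^4)^{1/3}\le1/h$. If it is not a trap and $x$ is regular, then (A.1) with $\tilde y=y$ bounds the probability of no replacement by

$$\left(1-\frac{\theta}{4c}\right)^L\le\frac{4c}{L\theta}\le\frac4{h^3}\le\frac1h.\qquad ∎$$

From now on, take $\theta=\zeta/L$, $\lambda=\theta/(4c)$ and $\varrho=(1-\lambda)^L$. Let $\mathcal T_x$ be the set of $\theta$-traps for $x$, and put

$$\gamma(x)=3L\,P_Y(\mathcal T_x)+P_x(\mathcal T_x).$$

By Lemma 5, $\mathbb E\gamma\le24\zeta+(8C\zeta/L)^{1/3}\le25\zeta$. Let $\pi_i$ be the law of the text after $i$ rounds for a fixed $x$, and put $\Delta_i=\operatorname{TV}(\pi_i,P_x)$.

**LEMMA 7.** *For regular $x$, we have $\Delta_{i+1}\le\varrho\Delta_i+(1-\varrho)\gamma(x)+e(x)$.*

*Proof.* Because of step 3, each round ends at one of its $L$ proposals or at its redrawn text. Each of these has law $P_Y$, as does the initial text. Hence $\pi_i\le(L+1)P_Y$ for every $i$.

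Run one round from $\pi_i$ and another from $P_x$. Include in the state a flag recording whether a replacement has occurred. Before each of the $L$ steps, the law of the text is at most $(2L+1)P_Y$ in the first run and at most $P_x+LP_Y$ in the second. Both runs therefore give $\mathcal T_x$ mass at most $\gamma=\gamma(x)$.

Let $\Delta$ be the current total variation distance between the two state laws. The positive and negative parts of their difference have mass $\Delta$ and are dominated by the respective laws. If $\Delta>\gamma$, each part contains mass $\Delta-\gamma$ outside the traps. Couple these two portions arbitrarily. By (A.1), a fraction at least $\lambda$ of this mass can be sent to the same text, with the flag set, in the next step.

The new distance is therefore at most $\Delta-\lambda(\Delta-\gamma)$. This bound also holds when $\Delta\le\gamma$, since a Markov kernel cannot increase total variation.

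After $L$ steps the distance is at most $\varrho\Delta_i+(1-\varrho)\gamma$, and step 3 does not increase it. This bounds $\operatorname{TV}(\pi_{i+1},P_xU_x)$. The triangle inequality adds $e(x)$. ∎

We can now finish the proof. We have $\lambda L=1/(4h\zeta)\le1$. Hence $1-\varrho\ge1/(8h\zeta)$ and $\varrho^h\le e^{-1/(4\zeta)}\le4\zeta$. Iterating Lemma 7 gives, for regular $x$,

$$\Delta_h\le4\zeta+\gamma(x)+8h\zeta\,e(x).$$

Average over $x$, use Lemma 6, and add the probability of the irregular images. This gives

$$\mathbb E\Delta_h\le4\zeta+25\zeta+8h\zeta\left(L\eta+\frac2h\right)+\zeta\le46\zeta+8h^9\eta,$$

which is (2.5). ∎

## References

[1] A. A. Barker, *Monte Carlo calculations of the radial distribution functions for a proton-electron plasma*, Australian Journal of Physics, 18 (1965).

[2] R. Beigel, N. Reingold, and D. Spielman, *PP is closed under intersection*, Journal of Computer and System Sciences, 50 (1995).

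[3] T. B. Berrett, Y. Wang, R. F. Barber, and R. J. Samworth, *The conditional permutation test for independence while controlling for confounders*, Journal of the Royal Statistical Society B, 82 (2020).

[4] L. Cohen, Y. Mansour, S. Moran, and H. Shao, *Probably approximately precision and recall learning*, arXiv:2411.13029, 2024.

[5] I. Diakonikolas, D. M. Kane, and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, in Proc. of FOCS, 2017.

[6] I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos, *Learning intersections of two margin halfspaces under factorizable distributions*, in Proc. of COLT, 2025.

[7] D. P. Foster and S. Hart, *Forecast hedging and calibration*, Journal of Political Economy, 129 (2021).

[8] D. Fotakis, A. Kalavasis, and C. Tzamos, *Perfect sampling from pairwise comparisons*, in Proc. of NeurIPS, 2022.

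[9] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, *Efficient learning of generalized linear and single index models with isotonic regression*, in Proc. of NIPS, 2011.

[10] A. Karchmer, *On stronger computational separations between multimodal and unimodal machine learning*, in Proc. of ICML, 2024.

[11] M. Kearns, *Efficient noise-tolerant learning from statistical queries*, Journal of the ACM, 45 (1998).

[12] A. R. Klivans and R. A. Servedio, *Learning intersections of halfspaces with a margin*, Journal of Computer and System Sciences, 74 (2008).

[13] A. R. Klivans and A. A. Sherstov, *Cryptographic hardness for learning intersections of halfspaces*, Journal of Computer and System Sciences, 75 (2009).

[14] J. H. Lee, A. Mehrotra, and M. Zampetakis, *Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians*, in Proc. of FOCS, 2024.

[15] K.-Y. Liang and J. Qin, *Regression analysis under non-standard situations: a pairwise pseudolikelihood approach*, Journal of the Royal Statistical Society B, 62 (2000).

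[16] Z. Lu, *On the computational benefit of multimodal learning*, in Proc. of ALT, 2024.

[17] I. Murray, Z. Ghahramani, and D. J. C. MacKay, *MCMC for doubly-intractable distributions*, in Proc. of UAI, 2006.

[18] N. Nisan and A. Wigderson, *Hardness vs randomness*, Journal of Computer and System Sciences, 49 (1994).

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] G.-J. Qi, C. Aggarwal, and T. Huang, *Transfer learning of distance metrics by cross-domain metric sampling across heterogeneous spaces*, in Proc. of the SIAM International Conference on Data Mining, 2012.

[21] O. Regev, *On lattices, learning with errors, random linear codes, and cryptography*, Journal of the ACM, 56 (2009).

[22] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, *Learning kernel-based halfspaces with the 0-1 loss*, SIAM Journal on Computing, 40 (2011).

[23] A. A. Sherstov, *The intersection of two halfspaces has high threshold degree*, SIAM Journal on Computing, 42 (2013).

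[24] R. Turner, J. Hung, E. Frank, Y. Saatchi, and J. Yosinski, *Metropolis-Hastings generative adversarial networks*, in Proc. of ICML, 2019.

[25] V. Vovk, A. Takemura, and G. Shafer, *Defensive forecasting*, in Proc. of AISTATS, 2005.

[26] A. Wikum, N. Mishra, A. Saberi, and T. Wagner, *Learning query encoders can be hard even when vector retrieval is geometrically easy*, arXiv:2610.02749, 2026.
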